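# Making Mixed Matrices Optimally Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffman and McCormick showed how to find a sparsest matrix row-equivalent to an $m\times n$ matrix $A$ in polynomial time, provided every submatrix of $A$ has the rank that its zero pattern predicts. We weaken this hypothesis. We write $A=Q+G$, allow cancellation in $Q$, and assume a rank condition that holds whenever the non-zeros of $G$ are generic.

If $Q$ is block diagonal, with any number of blocks of rank at most $k$, an optimum can be found in $O(m^{k+3}n^{k+1})$ operations without knowing $Q$. The case $k=0$ covers all matrices of Hoffman and McCormick. If $Q$ is given, and the matroid of $[\,I\ Q\,]$ has bounded branch-width and excludes a fixed $K_{2,t}$ as a minor, quasi-polynomial time suffices. Under the randomized Exponential Time Hypothesis, the first exponent must grow linearly in $k$, and the second bound cannot be made polynomial. For minor-closed classes of totally unimodular $Q$ we obtain a dichotomy: the problem is quasi-polynomial if some $K_{2,t}$ is excluded, and NP-hard under randomized reductions otherwise.

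## 1. Introduction

The cost of working with a large linear system depends heavily on its number of non-zero coefficients, and row operations can change that number without changing the solutions. This leads to the Sparsity Problem (SP):

> Given an $m\times n$ matrix $A$, find a non-singular $T$ for which $TA$ has as few non-zeros as possible.

Hoffman and McCormick (1982) solved (SP) in polynomial time for matrices of full row rank with the Matching Property (MP): the rank of every submatrix equals the size of a maximum matching among its non-zeros. They also gave Stockmeyer's proof that (SP) is NP-hard in general. They observed that real matrices seldom satisfy (MP), and asked whether cancellation can be exploited on structured inputs and what happens when $A$ is rank-deficient.

McCormick (1990) and Chang and McCormick (1992) developed practical algorithms, still with (MP) as the hypothesis for optimality. Brualdi, Friedland and Pothen (1995) and Aliabadi (2026) study sparse bases of generic matrices. For arbitrary matrices, Gottlieb and Neylon (2016) prove hardness of approximation and give conditions under which an $\ell_1$ relaxation is exact. For totally unimodular $A$, (SP) is polynomial by the minimum cycle basis algorithm of Golynski and Horton (2002).

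Many models lie between the generic and the unimodular cases, since they contain both exact structural constants and unrelated measured data. These are the *mixed matrices* $A=Q+G$ of Murota and Iri (1985). We know of no earlier complexity results for (SP) in this setting. Put $N=m+n$. Under a Mixed Matching Property, which generic $G$ satisfies, we prove the following for $A$ of any rank.

- If $Q$ is block diagonal with blocks of rank at most $k$, then (SP) can be solved in $O(m^{k+3}n^{k+1})$ operations from $A$ and $k$ alone (Theorem 5).
- If $Q$ is given and the matroid of $[\,I\ Q\,]$ has branch-width at most $w$ and no $M(K_{2,t})$ minor, then (SP) can be solved in $N^{O(w^4t\log^2N)}$ operations (Theorem 9).
- For minor-closed classes of bounded branch-width, or representable over a fixed finite field, excluding some $K_{2,t}$ is the dividing line between quasi-polynomial time and NP-hardness under randomized reductions (Theorem 10).

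The gain is in the class of matrices solved exactly. We claim no speed-up under (MP) itself.

We assume elementary matroid theory (see Oxley (2011)). Section 2 states the hypothesis and the lower bounds, and reduces (SP) to a problem about one vector. Section 3 gives the two algorithms. Section 4 treats bit complexity and matrices that violate the hypothesis, and Section 5 lists open questions. The lower bounds are proved in the Appendix.

## 2. Splittings and the One Vector Problem

We work over any field $K$ and count field operations. We write $[n]=\{1,\dots,n\}$, $A_{RC}$ for a submatrix, $A_{\bullet C}$ when all rows are kept, and $|y|$ for the number of non-zeros of $y$. To see what the zero pattern can miss, consider

$$A=\begin{pmatrix}1&1&1&2&0\\1&1&1&0&3\end{pmatrix}
=\begin{pmatrix}1&1&1&0&0\\1&1&1&0&0\end{pmatrix}+\begin{pmatrix}0&0&0&2&0\\0&0&0&0&3\end{pmatrix}.$$

A matrix with this pattern and (MP) is already optimal. Here, however, subtracting one row from the other saves two non-zeros. The first summand, which has rank one, accounts for all of the cancellation.

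Call $A=Q+G$ a **splitting**. Let $B=[\,I\ Q\,]$, let $E$ index its $N$ columns, and let $M(Q)$ be its column matroid, with rank function $r$. For $j\in[n]$, let $\Gamma_j\subseteq E$ consist of the column $q_j$ of $Q$ and the unit columns $e_i$ with $g_{ij}\ne0$. Put $\Gamma(Y)=\bigcup_{j\in Y}\Gamma_j$. Column $j$ of $A$ lies in the span of $\Gamma_j$, so

$$\operatorname{rank}A_{\bullet C}\le\min_{Y\subseteq C}\big(|C\setminus Y|+r(\Gamma(Y))\big).\tag{1}$$

**Mixed Matching Property (MMP):** equality holds in (1) for every $C\subseteq[n]$.

The splitting displayed above has (MMP). The next theorem is a form of the known rank identity for mixed matrices (see Murota (2000)).

**Theorem 1.** If $A$ has (MP), then the splitting with $Q=0$ has (MMP). For any $Q$ and any pattern of $G$, (MMP) holds if the non-zeros of $G$ are algebraically independent over the field generated by the entries of $Q$. It holds with probability at least $3/4$ if they are drawn independently and uniformly from $2^{n+2}m$ non-zero values.

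*Proof.* When $Q=0$, the right side of (1) is the maximum matching size, by König's theorem.

In general, call the right side $s$. The theorem of Rado (1942), in its defect form, says that $s$ of the sets $\Gamma_j$, $j\in C$, have linearly independent representatives. Replace column $j$ by $\alpha_jq_j+\sum_i g_{ij}e_i$, treating $\alpha_j$ and the non-zero $g_{ij}$ as indeterminates. A 0–1 substitution produces the representatives, so some $s\times s$ minor is a non-zero polynomial.

This minor is homogeneous linear in the variables of each of its columns, so setting every $\alpha_j=1$ merges no monomials. We are left with a non-zero polynomial of degree at most $m$ in the $g_{ij}$. It does not vanish at algebraically independent values. It vanishes at the random values with probability at most $2^{-n-2}$ (Schwartz (1980)), and there are $2^n$ sets $C$. □

Since $G=0$ always gives (MMP), we must also restrict $Q$. The restrictions need some terminology.

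For a subspace $W\subseteq K^E$ and $Z\subseteq E$, let $W(Z)$ be the space of vectors in $W$ supported in $Z$. A non-zero vector of minimal support is **elementary**. Its support determines it up to scale, and the elementary vectors span $W$.

The matroid of $W$ is the column matroid of any matrix with row space $W$. Its rank $r(Z)$ is the dimension of the projection of $W$ on $Z$. Its cocircuits are the supports of the elementary vectors, and the zero set of any vector of $W$ is a flat. Deleting $Z$ means projecting $W$ on $E\setminus Z$, and contracting $Z$ means passing to $W(E\setminus Z)$. The function

$$\lambda(Z)=r(Z)+r(E\setminus Z)-r(E)=r(Z)-\dim W(Z)\tag{2}$$

is non-negative, symmetric and submodular, and it does not increase on taking minors.

The **branch-width** is at most $w$ if $E$ is the leaf set of a tree of maximum degree at most three in which the leaves $Z$ on one side of any edge satisfy $\lambda(Z)<w$. This property passes to minors. For $w\ge2$ it also survives adding loops and parallel elements.

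The randomized Exponential Time Hypothesis (rETH) says that, for some $\varepsilon>0$, no bounded-error algorithm decides 3-SAT on $s$ variables in time $O(2^{\varepsilon s})$.

**Theorem 2.** Consider (SP) for integer matrices with $O(N)$-bit entries, given with a splitting that has (MMP).

(a) It is NP-hard under randomized reductions, even if $Q$ is totally unimodular and the simplification of $M(Q)$ is a minor of some $M(K_{2,t})$.

(b) Under rETH there is a $\delta>0$ such that, for every sufficiently large fixed $k$, it cannot be solved in time $O(N^{\delta k})$ when $\operatorname{rank}Q\le k$.

(c) Under rETH it cannot be solved in time $N^{o(\log N)}$, even if $M(Q)$ has branch-width at most 3 and no $M(K_{2,3})$ minor.

The proof is in the Appendix. □

Let $V$ be the row space of $A$. The matrices $TA$ are exactly the $m$-rowed matrices with row space $V$. So (SP) asks for a sparsest basis of $V$, padded with zero rows. For a proper subspace $L\subset V$, the One Vector Problem (OVP$_L$) is:

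> Find a sparsest vector in $V\setminus L$.

The following greedy principle is well known (see Coleman and Pothen (1986)).

**Theorem 3.** If each $y_i$, $1\le i\le\dim V$, solves (OVP$_L$) for $L=\operatorname{span}(y_1,\dots,y_{i-1})$, then the $y_i$ form a sparsest basis.

*Proof.* One of the $i$ sparsest members of any basis lies outside $L$. So $|y_i|$ is at most the weight of the $i$th sparsest member. □

For $J\subseteq[n]$ define

$$\sigma(J)=|J|-\dim V(J)=|J|-\operatorname{rank}A+\operatorname{rank}A_{\bullet,[n]\setminus J}.\tag{3}$$

This is the rank of the columns $J$ in a matrix whose null space is $V$, so $\sigma$ is monotone and submodular. Each vector in the reduced echelon basis of $V(J)$ vanishes in all pivot columns but one. Hence:

> (∗) If $V(J)\not\subseteq L$, the reduced echelon basis of $V(J)$ contains a vector outside $L$ with at most $\sigma(J)+1$ non-zeros.

The next theorem shows that a best $J$ can be described through $Q$ and the pattern of $G$.

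**Theorem 4.** Assume (MMP), and let $y=xA$ solve (OVP$_L$). Then there is a $Y\subseteq[n]$ such that $x$ annihilates every column in $\Gamma(Y)$ and $\sigma([n]\setminus Y)=|y|-1$.

*Proof.* The vector $y$ is elementary. Otherwise it would be a linear combination of two vectors of $V$ with smaller support, both of which would lie in $L$. So its zero set $C$ satisfies $\operatorname{rank}A_{\bullet C}=\operatorname{rank}A-1$.

Let $Y\subseteq C$ attain the minimum in (1). By (MMP),

$$\operatorname{rank}A_{\bullet Y}\ge\operatorname{rank}A_{\bullet C}-|C\setminus Y|=r(\Gamma(Y))\ge\operatorname{rank}A_{\bullet Y}.$$

Thus the columns of $A_{\bullet Y}$ span the same space as $\Gamma(Y)$. Since $xA_{\bullet Y}=0$, the vector $x$ annihilates $\Gamma(Y)$. Finally, (3) gives

$$\sigma([n]\setminus Y)=n-|Y|-1-|C\setminus Y|=|y|-1.\qquad\square$$

## 3. Two Algorithms for Mixed Matrices

Say that $Q$ has **block rank** at most $k$ if, after permuting rows and columns, it is block diagonal and each block has rank at most $k$. The blocks may be rectangular, and neither their sizes nor their number is restricted. For such matrices we use the **Enumeration Algorithm (EA)**, whose input is just $A$ and $k$.

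1. For each pair $R\subseteq[m]$, $C\subseteq[n]$ with $|R|=|C|+1\le k+1$ and $\operatorname{rank}A_{RC}=|C|$, find the non-zero $x$ supported in $R$ with $xA_{\bullet C}=0$. It is unique up to scale.
2. For each such $x$, add the reduced echelon basis of $V(\operatorname{supp}xA)$ to a pool.
3. Scan the pool from sparsest to densest, keeping each vector that is independent of those already kept.

**Theorem 5.** If $A$ has some splitting with (MMP) in which $Q$ has block rank at most $k$, then (EA) solves (SP) in $O(m^{k+3}n^{k+1})$ operations.

*Proof.* By Theorem 3 it suffices to show that the pool contains a solution of (OVP$_L$) for every $L$. Take $y=xA$ and $Y$ as in Theorem 4. Let $R_0$ be the set of zero rows of $G_{\bullet Y}$. The annihilator of $\Gamma(Y)$ is

$$X=\{x' : \operatorname{supp}x'\subseteq R_0,\ x'Q_{\bullet Y}=0\}.$$

It contains $x$, so some elementary vector $x'$ of $X$ has $x'A\notin L$. Let $R=\operatorname{supp}x'$.

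Restricting $x'$ to the rows of one block gives another vector of $X$. By minimality, $R$ lies in a single block and is a minimal dependent set of rows of $Q_{\bullet Y}$. Therefore $|R|-1=\operatorname{rank}Q_{RY}\le k$.

Since $R\subseteq R_0$, we have $A_{RY}=Q_{RY}$. Let $C\subseteq Y$ index a column basis of this submatrix. On the pair $(R,C)$, Step 1 finds $x'$ up to scale.

The vector $x'A$ vanishes on $Y$, so its support $J$ has $\sigma(J)\le\sigma([n]\setminus Y)=|y|-1$. By (∗), Step 2 supplies a vector outside $L$ with at most $|y|$ non-zeros.

There are $O(m^{k+1}n^k)$ pairs. Each needs $O(m^2n)$ operations of Gaussian elimination and contributes at most $m$ vectors. Each vector is tested in Step 3 with $O(mn)$ operations. □

For more general $Q$ the candidates cannot be listed. Even with branch-width 3 and no $M(K_{2,3})$ minor, $M(Q)$ can have exponentially many cocircuits, as the second construction in the Appendix shows. We shall instead find a basis whose supports are covered by logarithmically many sets of small rank, and use it to guide a search. In Theorems 6–8, $W$ is a subspace of dimension at most $m$ on a set $E$ of at most $N$ coordinates, $M$ is its matroid, $w,t\ge1$, and

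$$\kappa=9w,\qquad \ell=4\kappa^2t\,\lceil\ln(m+1)\rceil .$$

**Theorem 6.** If $M$ has rank $s\ge1$ and branch-width at most $w$, then it has at least $s/(2\kappa)$ disjoint cocircuits, each of rank at most $\kappa$.

*Proof.* If $s\le9w$, any one cocircuit will do. Otherwise take a tree that certifies the branch-width, and mark the $s$ leaves of a basis. Subdivide an edge and root the tree at the new vertex, so that each vertex has at most two children.

While more than $3w$ marked leaves remain, cut off a minimal rooted subtree containing more than $3w$ of them. Each piece cut off has between $3w+1$ and $6w$ marked leaves. So the number $p$ of pieces is at least $(s-3w)/(6w)\ge s/(9w)$. At most $p$ edges were cut, and hence at least $p/2$ pieces touch at most three cut edges.

Let $Z$ be the set of elements in such a piece. Its complement is a union of at most three sides of tree edges, so $\lambda(Z)\le3w$. The marked leaves give $r(Z)\ge3w+1$ and $r(E\setminus Z)\ge s-6w$. By (2), $\dim W(Z)\ge1$ and $r(Z)\le9w$. Thus $Z$ contains a cocircuit of rank at most $\kappa$. □

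Call cocircuits $Z_1,\dots,Z_p$ **skew** if they are disjoint and their union $U$ has $\dim W(U)=p$. Their elementary vectors $z_1,\dots,z_p$ then form a basis of $W(U)$. A subfamily of a skew family is skew. The next theorem is where the excluded minor enters.

**Theorem 7.** Suppose $M$ has no $M(K_{2,t})$ minor. Let $Z_1,\dots,Z_p$ be skew, with union $U$, and let $u$ be an elementary vector of the projection of $W$ on $E\setminus U$. Then a sparsest $v\in W$ projecting to $u$ is elementary, and its support meets fewer than $t$ of the $Z_i$.

*Proof.* Suppose $0\ne v'\in W$ has support properly inside that of $v$. It projects to $\alpha u$ for some $\alpha$. If $\alpha\ne0$, then $v'/\alpha$ is a sparser lift of $u$. If $\alpha=0$, subtracting a suitable multiple of $v'$ from $v$ gives a sparser lift. So $v$ is elementary. In particular, every $Z_i$ has an element $b_i\notin\operatorname{supp}v$.

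Suppose there are elements $a_i\in Z_i\cap\operatorname{supp}v$ for $i=1,\dots,t$. Put $D=\operatorname{supp}v\cup Z_1\cup\dots\cup Z_t$. A vector of $W(D)$ projects to a multiple of $u$, so it has the form $\alpha v+\sum_i\gamma_iz_i$. For $i>t$ it vanishes at $b_i$, which forces $\gamma_i=0$. Hence $W(D)=\operatorname{span}(v,z_1,\dots,z_t)$.

Project $W(D)$ on $\{a_i,b_i:i\le t\}$, and put $\mu_i=-\gamma_iz_i(a_i)/v(a_i)$. After scaling coordinates, the image consists of all vectors

$$(\alpha-\mu_i,\ \mu_i)_{i\le t}.$$

These are the potential differences along the edges of $K_{2,t}$, with potentials $\alpha,0$ on one side and $\mu_1,\dots,\mu_t$ on the other. So $M(K_{2,t})$ is a minor of $M$, a contradiction. □

**Theorem 8.** Suppose $M$ has branch-width at most $w$ and no $M(K_{2,t})$ minor. In $N^{O(w)}$ operations one can find a basis of $W$ in which each support is covered by at most $\ell$ sets of rank at most $\kappa$.

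*Proof.* In one **round**, choose a maximal skew family of cocircuits of rank at most $\kappa$ in the current matroid, and delete their union. Repeat until the space is zero.

We claim that any cocircuit of rank at most $\kappa$ in the current matroid is entirely deleted within $2\kappa$ rounds. Let $Z\neq\emptyset$ be what is left of it at the start of a round. Let $W'$ be the space at that time, and let $U$ be the union of the $p$ cocircuits chosen. The set $Z$ is the support of a vector of $W'$. So $r(Z)\ge1$, and $Z$ contains a current cocircuit $Z_0$, necessarily of rank at most $\kappa$.

Neither $r$ nor $\lambda$ of the remaining part can rise in the round. We show that one of them falls.

- If $U$ meets $Z$, some chosen vector $z_i$ vanishes on $Z\setminus U$ but not on $Z$. Hence $r(Z\setminus U)<r(Z)$.
- If $U$ misses $Z$, then $W'(U\cup Z)\ne W'(U)\oplus W'(Z)$. For equality would give $\dim W'(U\cup Z_0)=p+1$, and $Z_0$ could be added to the family. After the deletion, the vectors supported in $Z$ therefore form a space of dimension $\dim W'(U\cup Z)-p>\dim W'(Z)$. By (2), $\lambda(Z)$ falls.

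Initially $r+\lambda<2\kappa$, which proves the claim.

Apply the claim to the disjoint cocircuits of Theorem 6. Their vectors are independent, and all of them project to zero after $2\kappa$ rounds. So every $2\kappa$ rounds multiply the dimension by at most $1-1/(2\kappa)$. There are consequently at most $4\kappa^2\lceil\ln(m+1)\rceil=\ell/t$ rounds.

The elementary vectors chosen in a round form a basis for the kernel of that round's projection. Lift each of them back through the earlier rounds by Theorem 7. Together the lifts form a basis of $W$. Each vector starts inside one set of rank at most $\kappa$, stays elementary, and meets fewer than $t$ more such sets per round. Deletion does not change the ranks of the remaining sets, so $\ell$ sets suffice in $M$.

It remains to count operations. A cocircuit $Z$ of rank at most $\kappa$ is the difference of the flats $\operatorname{cl}Z$ and $\operatorname{cl}Z\setminus Z$. There are at most $(N+1)^\kappa$ flats of rank at most $\kappa$. So these cocircuits can be listed, and a maximal skew family chosen greedily. A sparsest lift is found by minimizing separately on each $Z_i$. □

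Now let $W$ be the row space of $B=[\,I\ Q\,]$, let $M=M(Q)$, and fix $L$. Every vector of $W$ is $xB$ for a unique $x$. Call it **useful** if $xA\notin L$. The vectors that are not useful form a subspace. For $D\subseteq E$ put

$$J(D)=\{j:\Gamma_j\cap D\ne\emptyset\},\qquad f(D)=\sigma(J(D)).$$

We have $J(D\cup D')=J(D)\cup J(D')$ and $J(D\cap D')\subseteq J(D)\cap J(D')$. Hence $f$ is integer-valued, monotone and submodular, with $f(\emptyset)=0$.

If $v=xB$, then $\operatorname{supp}xA\subseteq J(\operatorname{supp}v)$. By (∗), a useful $v$ yields a vector of $V\setminus L$ with at most $f(\operatorname{supp}v)+1$ non-zeros. Conversely, take $y=xA$ and $Y$ from Theorem 4. Then $xB$ is useful and $J(\operatorname{supp}xB)$ misses $Y$, so $f(\operatorname{supp}xB)\le|y|-1$. Under (MMP), therefore, **(OVP$_L$) reduces to minimizing $f(\operatorname{supp}v)$ over useful $v$**, and the minimum is less than $n$.

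The **Branching Algorithm (BA)** applies Theorem 3 and solves each (OVP$_L$) by trying budgets $\beta=0,1,\dots,n-1$ until one succeeds. It repeatedly guesses a costly part of the unknown support and passes to marginal costs. This device is taken from the work of Fomin et al. (2023) on submodular shortest cycles; compare also Ghaffari, Karger and Panigrahi (2017). Theorem 8 is what provides a costly part to guess here.

For each $\beta$ we call Search$(F,S)$ with $S=\emptyset$ and $F$ the set of loops of $M$. The set $F$ is always a flat, so $M/F$ has no loops.

**Search$(F,S)$.**

1. If $f(S)>\beta$, or $W(E\setminus F)$ has no useful vector, return failure.
2. Apply Theorem 8 to $M/F$, and choose a useful member $v$ of the resulting basis of $W(E\setminus F)$. If $f(\operatorname{supp}v)\le\beta$, output $v$ and end the whole search.
3. Put $b=\beta+1-f(S)$, $\theta=b/(\kappa\ell)$ and $f_S(D)=f(S\cup D)-f(S)$. Call a flat $P$ of $M/F$ **heavy** if it has rank $j$ with $1\le j\le\kappa$ and $f_S(P)\ge j\theta$. Choose a heavy $P$ of least rank.
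4. Call Search$(F\cup P,S)$.
5. For each flat $H\subsetneq P$ of $M/F$, call Search$(F\cup H,\ S\cup(P\setminus H))$.

**Theorem 9.** Suppose $A$ is given with a splitting that has (MMP), and $M(Q)$ has branch-width at most $w$ and no $M(K_{2,t})$ minor. Then (BA) solves (SP) deterministically in $N^{O(w^4t\log^2N)}$ operations.

*Proof.* We first check that Step 3 finds a heavy flat. At that point $f_S(\operatorname{supp}v)\ge b\ge1$. Since $f_S$ is monotone and subadditive, one of the at most $\ell$ sets covering $\operatorname{supp}v$ has $f_S$-value at least $b/\ell=\kappa\theta$. Its closure in $M/F$ is heavy.

Next we bound the recursion. A call from Step 4 raises $r(F)$, so a path of calls contains at most $m$ of them. In Step 5, let $P$ have rank $j$. The flat $H$ has smaller rank, so it is empty or not heavy, and $f_S(H)\le(j-1)\theta$. Thus

$$f_S(P\setminus H)\ge f_S(P)-f_S(H)\ge\theta .$$

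Such a call therefore multiplies $b$ by at most $1-1/(\kappa\ell)$. Initially $b\le n$, and a call with $b<1$ fails at once. So a path contains at most $h=\lfloor\kappa\ell\ln n\rfloor+1$ calls from Step 5.

A path is determined by its choices of $H$ and the lengths of its runs of Step 4 calls. The number of calls is thus at most

$$(h+1)(m+1)^{h+1}(N+1)^{\kappa h}=N^{O(w^4t\log^2N)}.$$

Each call costs $N^{O(w)}$ operations, and (BA) makes at most $mn$ searches.

Finally, suppose some useful $v^*$ has $f(\operatorname{supp}v^*)\le\beta$. Say that a call is *consistent* if $S\subseteq\operatorname{supp}v^*\subseteq E\setminus F$. The first call is consistent, and a consistent call does not fail in Step 1.

If a consistent call reaches Step 3, the zeros of $v^*$ in $P$ form a flat $H$ of $M/F$. If $H=P$, the call in Step 4 is consistent. Otherwise the call for $H$ in Step 5 is consistent. The recursion is finite, so the search outputs a vector. The first successful $\beta$ is therefore the minimum, and Theorem 3 completes the proof. □

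Over a finite field the bound on branch-width is automatic. Geelen, Gerards and Whittle (2007, Theorem 1.1) proved that for every finite field and every square grid, each matroid that is representable over the field and has large enough branch-width has the cycle matroid of the grid as a minor.

**Theorem 10.** Let $\mathcal M$ be a minor-closed class of matroids that has bounded branch-width, or whose members are all representable over one finite field. Consider (SP) for rational matrices given with a splitting that has (MMP), where the simplification of $M(Q)$ lies in $\mathcal M$.

(a) If $M(K_{2,t})\notin\mathcal M$ for some $t$, the problem can be solved in $N^{O(\log^2N)}$ operations.

(b) Otherwise it is NP-hard under randomized reductions.

*Proof.* The graph $K_{2,t}$ is planar, so it is a minor of a grid. In case (a), $\mathcal M$ therefore has bounded branch-width under either hypothesis. Adding loops and parallel elements keeps the branch-width bounded and creates no new simple minor. So Theorem 9 applies. Case (b) follows from Theorem 2(a). □

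In particular, the dichotomy applies when $Q$ is totally unimodular. More generally, it applies when $Q$ is an integer matrix whose subdeterminants are bounded in absolute value by a constant $\Delta$, since reduction modulo a prime larger than $\Delta$ preserves $M(Q)$.

## 4. Practical Matters

For rational input, every vector that either algorithm stores can be obtained by Gaussian elimination from the input and a few index sets. In particular, the lifts in Theorem 8 are elementary, so they can be recomputed from their supports. Gaussian elimination takes polynomial time in the bit model (Edmonds (1967)). Our operation counts thus become running times after multiplication by a polynomial in the input length. Neither algorithm needs a branch decomposition.

In practice one will seldom know that (MMP) holds. On any matrix (EA) returns a basis of $V$, because the pairs with $|R|=1$ already give a spanning pool. Hoffman and McCormick showed that, at full row rank, their modified sequential algorithm does at least as well as the optimum for an (MP) matrix with the same pattern. That guarantee extends to every splitting of small block rank at once.

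**Theorem 11.** Let $A=Q+G$ have full row rank, with $Q$ of block rank at most $k$. Let $\hat G$ have the same pattern as $G$, and suppose $\hat A=Q+\hat G$ has (MMP). Then the output of (EA) on $A$ has no more non-zeros than an optimal solution for $\hat A$.

*Proof.* By (1), $\operatorname{rank}A_{\bullet C}\le\operatorname{rank}\hat A_{\bullet C}$ for every $C$. So $\hat A$ has full row rank, and (3) gives $\sigma\le\hat\sigma$, where $\hat\sigma$ is the function (3) for $\hat A$.

Let $L$ be spanned by the first $i-1$ vectors that (EA) keeps, and put $\hat L=\{x\hat A:xA\in L\}$. This space has dimension $i-1$. So a sparsest vector $\hat y$ of the row space of $\hat A$ outside $\hat L$ is no denser than the $i$th sparsest row of an optimum for $\hat A$.

Apply the proof of Theorem 5 to $\hat A$ and $\hat L$, obtaining $Y$, $x'$, $R$ and $C$. Since $A_{RC}=Q_{RC}=\hat A_{RC}$, (EA) also finds $x'$ when run on $A$. The vector $x'A$ lies outside $L$ and vanishes on $Y$. Also $\sigma([n]\setminus Y)\le\hat\sigma([n]\setminus Y)=|\hat y|-1$. By (∗), the $i$th vector kept has at most $|\hat y|$ non-zeros. □

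## 5. Open Questions and Conclusion

Exact sparsification does not require the absence of cancellation. Under (MMP) it is polynomial when the cancellation comes from blocks of bounded rank. Theorem 2(b) shows that, under rETH, the exponent of (EA) is optimal up to a constant factor.

Several questions remain. The exponent of (BA) is $O(\log^2N)$, while Theorem 2(c) excludes only $o(\log N)$. Which is correct? That lower bound uses unboundedly many different constants. Is (SP) polynomial under (MMP) when $Q$ is totally unimodular and $M(Q)$ excludes a fixed $K_{2,t}$? What replaces Theorem 10 for classes of rational matroids that satisfy neither of its hypotheses? Finally, we have not implemented either algorithm, and it would be useful to know how much (EA) with $k=1$ gains on real constraint matrices.

## Appendix

*Proof of Theorem 2.* A sparsest basis of $V$ reveals

$$\tau=\min\{|y|:y\in V,\ y_1\ne0\}.$$

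Indeed, the expansion of any such $y$ uses a basis vector with non-zero first coordinate, and $y$ can be exchanged for that vector. So $\tau$ is attained in the basis.

In both constructions below, $\tau$ is the same for all positive values of the non-zeros of $G$. We draw these values from $\{1,\dots,2^{n+2}m\}$. By Theorem 1, (MMP) then holds with probability at least $3/4$.

**Part (a).** Like Stockmeyer, we reduce from Simple Max Cut. The construction is also related to the hardness of label cuts (Zhang et al. (2011)). Take a graph with vertices $1,\dots,p$ and $s$ edges. The rows of $A$ are $0,\dots,p$, and its columns are:

- $e_0$, as the first column;
- $2s+1$ copies each of $e_i$ and $e_0-e_i$, for every vertex $i$;
- $e_0-e_i+\gamma_{ij}e_j$, for every ordered pair $(i,j)$ of adjacent vertices.

The terms $\gamma_{ij}e_j$ form $G$, and the rest forms $Q$. Each column of $Q$ has at most one $+1$, at most one $-1$, and no other non-zeros. So $Q$ is totally unimodular. The simplification of $M(Q)$ is the cycle matroid of $K_{2,p+1}$ with one edge contracted.

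Let $y=xA$ with $x_0=1$. The second group of columns contributes $p(2s+1)$ non-zeros if every $x_i\in\{0,1\}$, and at least $2s+1$ more otherwise. The third group has only $2s$ columns, so a minimizing $x$ is a 0–1 vector. For such $x$, the entry $1-x_i+\gamma_{ij}x_j$ vanishes exactly when $x_i=1$ and $x_j=0$. Hence

$$\tau=1+p(2s+1)+2s-(\text{size of a maximum cut}).$$

**Parts (b) and (c).** We use a chain of choices with geometrically decreasing costs, as in the oracle lower bound of Fomin et al. (2023). Take a graph whose vertices $1,\dots,\nu$ are partitioned into non-empty classes $U_1,\dots,U_k$. Put $\omega=k\nu+1$ and $\omega_i=2^{k-i}\omega$. The rows of $A$ are the vertices.

The following columns belong entirely to $Q$:

- $c_1=\sum_{v\in U_1}e_v$, as the first column;
- $2^k\omega$ copies of $c_i=\sum_{v\in U_i}e_v-\sum_{v\in U_{i-1}}v\,e_v$, for $2\le i\le k$.

The following columns belong entirely to $G$:

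- for each edge $uv$, a column with non-zeros in rows $u$ and $v$;
- for each $v\in U_i$, $\omega_i+\nu-\deg v$ columns whose only non-zero is in row $v$.

Thus $\operatorname{rank}Q\le k$ and $N\le2^k\nu^{O(1)}$.

Choose $v_i\in U_i$ for each $i$, and let $\eta$ be the number of edges among these vertices. Put $x_{v_1}=1$, $x_{v_i}=v_{i-1}x_{v_{i-1}}$ for $i\ge2$, and $x=0$ elsewhere. Then $x\ge0$ annihilates $c_2,\dots,c_k$, and

$$|xA|=1+\sum_i\omega_i+k\nu-\eta=2^k\omega-\eta .$$

Now let $xc_1\ne0$, and suppose $x$ is not a multiple of such a vector. We show that $|xA|>2^k\omega$. This is clear if $xc_i\ne0$ for some $i\ge2$. Otherwise $x$ has a non-zero in $U_1$, and exactly one non-zero in $U_{i-1}$ forces a non-zero in $U_i$. So for some $i$, $x$ has one non-zero in each of $U_1,\dots,U_{i-1}$ and at least two in $U_i$. This gives

$$|xA|\ge1+\omega_1+\dots+\omega_{i-1}+2\omega_i=1+2^k\omega .$$

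Therefore $\tau=2^k\omega-\binom k2$ exactly when the graph has a clique meeting every class.

We next check the structure of $M(Q)$. Discard the zero columns and the repeated copies of each $c_i$. The dual matroid is then represented in $\mathbb Q^k$, with unit vectors $\epsilon_i$, as follows:

- $c_i$ is represented by $\epsilon_i$;
- $v\in U_i$ with $i<k$ is represented by $\epsilon_i-v\epsilon_{i+1}$;
- $v\in U_k$ is represented by $\epsilon_k$.

In the order $c_1,U_1,c_2,U_2,\dots$, the spans of a prefix and of its complement meet in dimension at most two. Since $\lambda$ is invariant under duality, the branch-width is at most 3.

This dual matrix has two further properties. Each column has at most one non-zero, or else two non-zeros in consecutive rows. No two columns of the latter kind are parallel. Both properties survive deletion. They also survive contraction of a non-zero column, which either removes a row or replaces two consecutive rows by a combination with both coefficients non-zero.

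So in every minor of the dual, a parallel pair consists of multiples of a unit vector, and three distinct parallel classes of size at least two have rank three. But the dual of $M(K_{2,3})$ consists of three such classes in rank two. Hence $M(Q)$ has no $M(K_{2,3})$ minor. Note also that each set $\{c_1,v_1,\dots,v_k\}$ is a circuit of the dual, so $M(Q)$ has at least $\prod_i|U_i|$ cocircuits.

Finally, rETH implies that for some $\varepsilon>0$, 3-colorability of $s$-vertex graphs has no bounded-error $O(2^{\varepsilon s})$ algorithm (Impagliazzo, Paturi and Zane (2001)). Split the $s$ vertices into $k$ groups of size at most $\lceil s/k\rceil$. Let $U_i$ be the set of proper 3-colorings of group $i$, and reject if some $U_i$ is empty. Join compatible colorings of different groups. A clique meeting every class is then a proper coloring of the whole graph.

The matrix has $N=2^{O(k+s/k)}$ and is built in time $2^{O(k+s/k)}$. For large fixed $k$ and a small enough absolute constant $\delta$, an $O(N^{\delta k})$ algorithm would decide 3-colorability in time $O(2^{\varepsilon s})$. This proves (b). For $k=\lceil\sqrt s\,\rceil$, an $N^{o(\log N)}$ algorithm would decide it in time $2^{o(s)}$. This proves (c). □
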